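# A short proof of convergence of the *CQ* algorithm for the split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a real $M$ by $N$ matrix $A$ and nonempty closed convex sets $C\subseteq R^N$ and $Q\subseteq R^M$, the *split feasibility problem* (SFP) asks for a point of $C$ that $A$ maps into $Q$. Byrne's *CQ* algorithm for this problem is

$$x^{k+1}=P_C(x^k+\gamma A^T(P_Q-I)Ax^k),$$

in which $P_C$ and $P_Q$ are orthogonal projections, $0<\gamma<2/L$, and $L$ is the largest eigenvalue of $A^TA$. Byrne proved that, if $\|P_QAc-Ac\|$ has a minimizer over $c\in C$, then the iterates converge to one from every starting point, even when the SFP has no solution.

We give a short, self-contained proof of this theorem. It applies the obtuse-angle property of nearest points once to each of the sets $C$, $Q$ and $A(C)-Q$, and then completes a square. It uses no fixed points, no gradients, and no nonexpansiveness or continuity of the projections.

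## 1. Introduction

Throughout, $A$ is a real $M$ by $N$ matrix and the sets $C\subseteq R^N$ and $Q\subseteq R^M$ are nonempty, closed and convex. The *split feasibility problem* (SFP) of Censor and Elfving [5] asks for a vector $x\in C$ whose image $Ax$ lies in $Q$. When there is none, the problem is *inconsistent*, and one looks instead for $x\in C$ with $Ax$ as near to $Q$ as possible.

Write $P_C$ and $P_Q$ for the maps that send a vector to its nearest point in $C$ and in $Q$, and $L$ for the largest eigenvalue of $A^TA$. In [2] Byrne proposed the following method, which handles both cases.

**Algorithm 1.1 (the *CQ* algorithm).** *Fix $\gamma>0$ with $\gamma L<2$. Starting from any $x^0\in R^N$, compute*

$$x^{k+1}=P_C(x^k+\gamma A^T(P_Q-I)Ax^k),\qquad k=0,1,\ldots. \tag{1.1}$$

The convergence proof in [2] first identifies the desired vectors with the fixed points of the iteration. It then compares the step taken at $x^k$ with the step taken at a fixed point, using the firm nonexpansiveness of projections. Cluster points are treated with a lemma on the case of equality in the nonexpansive inequality.

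Later proofs place the algorithm within a general theory. Byrne [3] and Xu [10] use averaged operators and the Krasnosel'skii–Mann theorem. The iteration is also a projected gradient method, and so it is covered by results on forward–backward splitting, such as those presented by Clason and Valkonen [6]. In [7] Combettes gives a concise proof for that method, based on a fixed-point characterization, nonexpansiveness, the Baillon–Haddad inequality and the descent lemma. López *et al* [9] and Cegielski *et al* [4] analyse more general *CQ* iterations, but assume that the SFP has a solution.

In this paper we prove Byrne's theorem, including the inconsistent case and the whole range of $\gamma$, directly from the definition of a nearest point. The main observation is that $Ax^{k+1}-P_QAx^k$ belongs to the convex set $A(C)-Q$, and so can be tested against the shortest vector of that set. This removes the need to compare the values of a projection at two different points. The proof is in section 2. In section 3 we compare it with the earlier arguments and say what it borrows from them.

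## 2. Convergence of the *CQ* algorithm

Denote by $F$ the set of minimizers of $\|P_QAc-Ac\|$ over $c\in C$. The next two statements are theorem 2.1 and corollary 2.1 of [2].

**Theorem 2.1.** *If $F\neq\emptyset$, then every sequence generated by algorithm 1.1 converges, and its limit lies in $F$.*

**Corollary 2.1.** *If the SFP is solvable, then every sequence generated by algorithm 1.1 converges to one of its solutions.*

The corollary is the case in which the minimum value is zero.

### 2.1. A preliminary inequality

If $K$ is a convex set, closed or not, and $p$ is a point of $K$ nearest to $u$, then

$$\langle u-p,\,w-p\rangle\leqslant 0\qquad\text{for all } w\in K. \tag{2.1}$$

This is the classical obtuse-angle property. To verify it, expand the inequality $\|u-p\|^2\leqslant\|u-p-t(w-p)\|^2$, valid for $0<t\leqslant1$, divide by $t$ and let $t\to0$.

### 2.2. Proof of the convergence theorem

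Take any $z\in F$ and put $v=Az-P_QAz$. Then $v$ is a point nearest to the origin in the convex set $D=A(C)-Q$, because $\|Ac-q\|\geqslant\|Ac-P_QAc\|\geqslant\|v\|$ for all $c\in C$ and $q\in Q$.

Consider one step, from $x=x^k$ to $y=x^{k+1}$. Put $q=P_QAx$ and $r=Ax-q$, so that $y=P_C(x-\gamma A^Tr)$. Inequality (2.1), with the test points $z\in C$, $Az-v\in Q$ and $Ay-q\in D$, gives

$$\langle x-\gamma A^Tr-y,\,z-y\rangle\leqslant0,\qquad \langle r,\,Az-v-q\rangle\leqslant0,\qquad \langle -v,\,Ay-q-v\rangle\leqslant0.$$

Using these in turn, we obtain

$$\gamma^{-1}\langle x-y,\,z-y\rangle\;\leqslant\;\langle r,\,Az-Ay\rangle\;\leqslant\;\langle r,\,q+v-Ay\rangle\;\leqslant\;\langle r-v,\,q+v-Ay\rangle. \tag{2.2}$$

With $e=r-v$, the last member equals $\langle e,\,A(x-y)-e\rangle$. Therefore

$$\begin{aligned}
\|y-z\|^2-\|x-z\|^2&=2\langle x-y,\,z-y\rangle-\|x-y\|^2\\
&\leqslant 2\langle\gamma A^Te,\,x-y\rangle-\|x-y\|^2-2\gamma\|e\|^2\\
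&\leqslant\gamma^2\|A^Te\|^2-2\gamma\|e\|^2,
\end{aligned}$$

where the last step is $2\langle a,b\rangle-\|b\|^2\leqslant\|a\|^2$. Since $\|A^Te\|^2\leqslant L\|e\|^2$, we have shown that

$$\|x^{k+1}-z\|^2+\gamma(2-\gamma L)\,\|Ax^k-v-P_QAx^k\|^2\leqslant\|x^k-z\|^2. \tag{2.3}$$

Thus $\|x^k-z\|$ is nonincreasing, hence convergent. As $\gamma(2-\gamma L)>0$, it follows from (2.3) that the distance from $Ax^k-v$ to $Q$ tends to zero. The bounded sequence $\{x^k\}$ has a cluster point $x^*$, and, because $C$ and $Q$ are closed, $x^*\in C$ and $Ax^*-v\in Q$. So $Ax^*$ is within distance $\|v\|$ of $Q$, which means that $x^*\in F$.

We may therefore take $z=x^*$. Then $\|x^k-x^*\|$ is nonincreasing and tends to zero along a subsequence, so $x^k\to x^*$. □

## 3. Relation to earlier proofs

The results in [3, 6, 7, 10] cover more general settings, so part of their apparatus is unnecessary for theorem 2.1. For a fair comparison we take the shortest proof that we can assemble from the earlier work, which specializes the computation (3.7) of [7] with the help of the lemmas in [2]. In the notation of section 2.2, it rests on three facts:

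(a) $z=P_C(z-\gamma A^Tv)$, that is, members of $F$ are fixed points;

(b) $P_C$ is nonexpansive;

(c) $I-P_Q$ is firmly nonexpansive, so that $\langle e,Ax-Az\rangle\geqslant\|e\|^2$.

From (a) and (b) one gets $\|y-z\|\leqslant\|x-z-\gamma A^Te\|$. Squaring and using (c) leads to (2.3), and one finishes with a cluster point.

The usual proof of (a) applies (2.1) to $A(C)$ and then the converse of (2.1) to $C$. That of (b) takes two applications of (2.1) and the Cauchy inequality, and that of (c) takes two more applications of (2.1). In our proof the single line (2.2) replaces all three lemmas, and the algebra that follows is of about the same length. Inequality (2.1) is used three times instead of five, and its converse is not needed.

The saving has two sources. First, step (a) converts the optimality of $z$ into a fixed-point equation, which the proof of (b) converts back into an inequality; we omit both conversions. Second, the optimality of $z$ in $C$ and that of $P_QAz$ in $Q$, which enter separately in (a) and (c), are expressed by a single inequality on $D$.

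The individual ingredients are not new. Up to sign, $v$ is the displacement vector of the sets $A(C)$ and $Q$, a notion used by Bauschke and Borwein [1] in their study of alternating projections. The difference $Ax^{k+1}-P_QAx^k$ appears in the descent estimates of Gibali *et al* [8] for the nonconvex SFP. Pairing the optimality condition for $x^{k+1}$ with $x^{k+1}-z$ is standard for proximal methods (see [6], chapter 9). Estimates of the type (2.3) are well known [7], and the closing argument is the usual one for Fejér monotone sequences, as in [2]. The contribution here is the direct derivation of (2.3) through the chain (2.2).

## 4. Summary

If the distance from $Ac$ to $Q$ attains its minimum over $C$ and $0<\gamma<2/L$, then the *CQ* algorithm converges to a minimizer from every starting point. We have derived this theorem of Byrne from three instances of the obtuse-angle inequality, one for each of the two projections computed in a step and one for the minimality of the point sought. Consistent and inconsistent problems are covered by the same argument, and no other property of projections is required.
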